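# Cut Bounds for Transductive Learning That Are Optimal on Every Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

I study transductive classification on a weighted graph, where the labels of a random subset of the vertices are revealed. Known bounds control the prediction error of a labeling through its training error and its cut size, measured against the minimum cut of the whole graph. I determine the best possible bound in terms of training error and cut size, up to constant factors, separately for every graph. It has two terms: one measures how badly the training set underrepresents sets of small cut, and the other measures how much of the graph breaks cheaply into small pieces. Neither depends on the number of classes, and no logarithm separates the upper and lower bounds. On some graphs, $n_\ell$ labels certify an error of $O(1/n_\ell)$, where even an exact count of the small cuts certifies only $\Omega(1/\ln n_\ell)$.

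## 1. Introduction

Many algorithms for labeling a graph, beginning with that of Blum and Chawla (2001), prefer labelings in which few edges join different labels. Joachims (2003) asked whether this *cut size* yields data-dependent error bounds, and Hanneke (2006) showed that it does. For $k$ classes, let $\rho$ be the cut size divided by the size of the minimum $k$-cut. Hanneke bounded the number of labelings with ratio at most $\rho$ by roughly $n^{2(k-1)\rho}$, and applied the PAC-MDL theorem (Blum & Langford, 2003). He asked whether other properties of the graph give tighter bounds, and which properties are the relevant ones.

The counting problem has since been settled. For fixed $k$ and $\rho\ge1$, the count is $O(n^{k\rho})$ (Gupta et al., 2022), and in fact $O(n^{\lfloor k\rho\rfloor})$, which is sharp (Cong & Xu, 2026). For two classes, VC dimension arguments give a sample complexity linear in $\rho$ and free of $n$ (Kleinberg, 2000; Kleinberg et al., 2004; Blum et al., 2004); see also Pelckmans et al. (2007). All of these can be far from the truth on a particular graph. Guillory and Bilmes (2009) give a bound that adapts to the graph and the training set, but it involves the unknown cut size of the true labeling.

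Here I answer Hanneke's question up to constant factors. I give a bound that holds for every target labeling, and prove that on *every* graph it matches every valid bound based on training error and cut size. The comparison allows constant factors in the additive penalty, in the cut size, and in the excess over 1 of the coefficient of the training error.

Section 2 fixes the notation, and Section 3 develops the notion of connectivity that replaces the minimum cut. Section 4 contains the implicit bound, its optimality, and an explicit bound that removes the logarithmic factors from Hanneke's. Section 5 discusses computation and limitations.

## 2. Vertex Classification from a Random Training Set

Let $G=(V,E)$ be an undirected graph on $n$ vertices with nonnegative real edge weights $w$. It need not be connected. Let $\mathcal H$ be the set of all labelings $V\to\{1,\dots,k\}$, where $k\ge2$. Fix an arbitrary target $f\in\mathcal H$, and put $V_a=f^{-1}(a)$. The training set $T$ is a uniformly random set of $n_\ell$ vertices, with $0<n_\ell<n$. Write $n_u=n-n_\ell$ and $\mu=\min\{n_\ell,n_u\}$. The letter $C$ denotes a universal constant that may change from line to line.

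**Definition 1.** *For $X\subseteq V$, let $\hat R(X)=|X\cap T|/n_\ell$ and $R(X)=|X\setminus T|/n_u$. For $h\in\mathcal H$, let $M_h=\{v:h(v)\ne f(v)\}$. The* empirical error *of $h$ is $\hat R(h)=\hat R(M_h)$, and its* prediction error *is $R(h)=R(M_h)$.*

I use the negative association of sampling without replacement (Joag-Dev & Proschan, 1983). Let $Z$ be a uniformly random subset of fixed size, and let $X_1,X_2,\dots$ be disjoint sets. If $\varphi_i\ge0$ is a function of $Z\cap X_i$, and the $\varphi_i$ are all nondecreasing or all nonincreasing, then

$$\mathbb E\prod_i\varphi_i\le\prod_i\mathbb E\varphi_i. \tag{NA}$$

Hence Chernoff bounds apply to a sum $Y$ of such functions with values in $[0,1]$. In particular, $\Pr\{Y\ge2y\}\le e^{-y/3}$ for $y\ge\mathbb EY$, and $\Pr\{Y\le y/2\}\le e^{-y/8}$ for $0\le y\le\mathbb EY$.

## 3. Small Cuts and Local Connectivity

**Definition 2.** *The* cut size *$c(h)$ is the total weight of the edges whose ends get different labels from $h$. For $X\subseteq V$, $c(X)$ is the total weight of the edges with exactly one end in $X$. The least weight of an edge set whose removal leaves at least $j$ components is $c_j(G)$.*

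A few poorly attached vertices can make $c_k(G)$ tiny. So can a weak link between large clusters, although large clusters are easy to label. The next definition sets the former aside and ignores the latter.

**Definition 3.** *Let $\tau>0$, and let $s\ge0$ be an integer. A set $K\subseteq V$ is* $(\tau,s)$-solid *if $c(X)\ge\tau$ for every $X\subseteq V$ with $1\le|X\cap K|\le s$. A union of solid sets is solid, so there is a largest one, possibly empty, called the* core. *Its complement is the* fringe *$U(\tau,s)$.*

An *arrangement* $\Pi$ of $K$ is a partition into linearly ordered *blocks*, each with between $s+1$ and $2s+1$ vertices. Let $\sigma_\Pi(h)$ count the consecutive pairs within blocks that get different labels from $h$. Thus $h$ is constant on all but at most $\sigma_\Pi(h)$ blocks.

**Lemma 1.** *If $K$ is $(\tau,s)$-solid, there is a distribution on its arrangements such that $\mathbb E_\Pi\,\sigma_\Pi(h)\le4c(h)/\tau$ for all $h\in\mathcal H$.*

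The proof, in Appendix A, adapts the forest heuristic of Imielińska et al. (1993) and its analysis by Goemans and Williamson (1994). Replacing a graph by a path is a familiar device in online learning (Herbster et al., 2008; Cesa-Bianchi et al., 2013).

## 4. Cut Bounds

**Definition 4.** *Given $\epsilon\in(0,1]$ and $\delta\in(0,1)$, put $s=\lceil3n/(\epsilon^2\mu)\rceil$. For $c\ge0$, define*

$$\mathcal D(c)=\max\{R(S)-(1+\epsilon)\hat R(S)\;:\;S\subseteq V,\ c(S)\le c\},$$

$$\mathcal F(c)=\frac1n\inf_{\tau>0}\Big\{|U(\tau,s)|+\frac{sc}{\tau}\Big\},$$

$$\mathcal P(c)=\mathcal D(c)+\mathcal F(c)+\frac{\ln(2/\delta)}{\epsilon^2\mu}.$$

These functions are nonnegative and nondecreasing. They depend on the graph and on which vertices are labeled, but not on the labels or on $k$.

**Theorem 1.** *(Implicit) For any graph $G$, target $f$, $\epsilon\in(0,1]$ and $\delta\in(0,1)$, with probability at least $1-\delta$, every $h\in\mathcal H$ satisfies*

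$$R(h)\le(1+C\epsilon)\,\hat R(h)+C\,\mathcal P\big(C\,c(h)\big).$$

As in Guillory and Bilmes (2009), the proof uses the fact that two labelings of small cut disagree on a set of small cut. The difficulty is that $f$ may have a large cut, so it cannot serve as one of the two. The first lemma below supplies a substitute: if some labeling of small cut fits the training set, then some labeling of small cut fits the whole core. The second transfers deviations from the disagreement set to the set of mistakes. They are proved in Appendices B and C.

**Lemma 2.** *Let $p=n_\ell/n$, let $K$ be $(\tau,\lfloor3/p\rfloor)$-solid, and put*
$$\Phi=\min_{g\in\mathcal H}\{p|M_g\cap K|+c(g)/\tau\}.$$
*With probability at least $1-e^{-\Phi/1000}$, every $h\in\mathcal H$ has $n_\ell\hat R(h)+c(h)/\tau\ge\Phi/2200$.*

**Lemma 3.** *Let $K$ be $(\tau,s)$-solid, and fix $g\in\mathcal H$, $\epsilon\in(0,1]$ and $x\ge1$. Let $Z$ be a uniformly random set of $qn$ vertices, where $qs\ge\epsilon^{-2}$, and put $\Delta(X)=|Z\cap X|-q|X|$. With probability at least $1-8e^{-x}$, every $h\in\mathcal H$ satisfies, with $S=\{v:h(v)\ne g(v)\}$,*

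$$|\Delta(M_h)-\Delta(S)|\le Cq\Big(\epsilon|S|+\epsilon|M_g|+|V\setminus K|+\frac{s(c(h)+c(g))}{\tau}\Big)+\frac{Cx}{\epsilon}.$$

*Proof of Theorem 1.* Let $b=5000$. For $j\ge1$, put

$$\eta_j=\frac{2^j\ln(2/\delta)}{\epsilon^2\mu},\qquad x_j=5\epsilon^2\mu\eta_j,\qquad \mathcal H_j=\{h:\mathcal F(c(h))<\eta_j\}.$$

Ignore the indices for which $\mathcal H_j$ is empty. By considering the largest cut size in $\mathcal H_j$, we can choose $\tau_j$ so that

$$|U(\tau_j,s)|+s\,c(h)/\tau_j<\eta_jn\qquad\text{for all }h\in\mathcal H_j. \tag{1}$$

Let $K_j=V\setminus U(\tau_j,s)$. Let $g_j$ have least cut size among the labelings $g$ with $|M_g|\le(b+1)\eta_jn$; the target is one such labeling. None of these choices depends on $T$.

I first claim that, except with probability $e^{-x_j}$,

$$h\in\mathcal H_j\ \text{ and }\ \hat R(h)<\eta_j\quad\Longrightarrow\quad c(g_j)\le b\,c(h). \tag{2}$$

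Assume $c(g_j)>0$, and apply Lemma 2 to $K_j$ with $\tau=\min\{\tau_j,\ c(g_j)/(bn_\ell\eta_j)\}$. This is allowed because solidity is preserved when $\tau$ or $s$ decreases. We have $\Phi\ge bn_\ell\eta_j$. Otherwise the minimizer $g$ would satisfy $c(g)<c(g_j)$ and, by (1), $|M_g|\le(b+1)\eta_jn$.

So, except with probability $e^{-5n_\ell\eta_j}\le e^{-x_j}$, every $h$ has $n_\ell\hat R(h)+c(h)/\tau>2n_\ell\eta_j$. For $h$ as in (2), this gives $c(h)/\tau>n_\ell\eta_j$, whereas (1) gives $c(h)/\tau_j<n_\ell\eta_j$. Thus $\tau$ is the second term of its minimum, and (2) follows.

Next, by the Chernoff bound, $\hat R(g_j)\le2(b+1)\eta_j$ except with probability $e^{-x_j}$. Finally, for each pair $i\le j$, apply Lemma 3 with $K_i,\tau_i,g_j,x_j$, once to $Z=T$ and once to $Z=V\setminus T$. The probability that any of these events fails is at most

$$\sum_{j\ge1}(16j+2)(\delta/2)^{5\cdot2^j}<\delta.$$

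Suppose none fails, and fix $h$. Let $i$ be least with $h\in\mathcal H_i$, and let $j\ge i$ be least with $\hat R(h)<\eta_j$. Then

$$\eta_i\le2\mathcal P(c(h)),\qquad \eta_j\le\eta_i+2\hat R(h). \tag{3}$$

Let $S=\{v:h(v)\ne g_j(v)\}$. Every edge leaving $S$ is cut by $h$ or by $g_j$, so (2) gives $c(S)\le(b+1)c(h)$. Since $S\subseteq M_h\cup M_{g_j}$, we have $\hat R(S)\le(2b+3)\eta_j$. With $D=\mathcal D((b+1)c(h))$,

$$R(S)-\hat R(S)\le\epsilon\hat R(S)+D,\qquad |S|/n\le\max\{R(S),\hat R(S)\}\le2\hat R(S)+D.$$

Divide the two instances of Lemma 3 by $n_\ell$ and $n_u$ respectively. Using (1) at index $i$, together with (2), we get

$$R(h)-\hat R(h)\le R(S)-\hat R(S)+C\big(\epsilon|S|/n+\epsilon\eta_j+\eta_i\big)\le C(D+\epsilon\eta_j+\eta_i).$$

Substituting (3) completes the proof. □

To compare Theorem 1 with all other bounds, fix $G$, $n_\ell$, $\epsilon$ and $\delta$.

**Definition 5.** *A* valid penalty *assigns to each training set $T$ a nondecreasing function $\beta_T$, such that for every target $f$, with probability at least $1-\delta$, every $h\in\mathcal H$ has $R(h)\le(1+\epsilon)\hat R(h)+\beta_T(c(h))$.*

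The penalty may be tailored to $G$ and $T$ in any way. Every bound $R(h)\le B_T(\hat R(h),c(h))$, including those obtained by counting cuts, yields the valid penalty $\beta_T(c)=\sup_{r,\;c'\le c}\{B_T(r,c')-(1+\epsilon)r\}$.

**Theorem 2.** *(Optimality) There is a constant $C_\epsilon$, depending only on $\epsilon$, such that for every graph, every valid penalty and every $c>0$, with probability at least $1-3\delta$,*

$$\mathcal P(c)\le C_\epsilon\Big(\beta_T(c)+\frac{\ln(2/\delta)}{\mu}\Big).$$

The proof needs the following description of the fringe, established in Appendix D.

**Lemma 4.** *The fringe $U(\tau,s)$ contains disjoint nonempty sets, called* pieces, *that together cover at least a third of it, each with $|X|\le2s$ and $c(X)<2\tau$.*

*Proof of Theorem 2.* Take the target $f\equiv1$, and the labelings that equal 2 on a set $S$ and 1 elsewhere. Validity shows that with probability at least $1-\delta$, we have $\beta_T\ge\mathcal D\ge0$ everywhere.

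It remains to bound $\phi=\mathcal F(c)$, which is at most 1. We may assume that $\mu\phi/\ln(2/\delta)$ exceeds any desired function of $\epsilon$, since otherwise we are done. In particular, $\mu$ is large.

Let $Z=T$ if $n_\ell\le7n/8$, and $Z=V\setminus T$ otherwise. Its size $l$ satisfies $\mu\le l\le7\mu$ and $l\le7n/8$. Put $y=\phi n/(8s)$ and $\tau=c/(4y)$. Since $3\le\epsilon^2\mu s/n\le4$,

$$\epsilon^2\mu\phi/32\le y\le l\phi/6.$$

As $sc/\tau=\phi n/2$, the definition of $\mathcal F$ gives $|U(\tau,s)|\ge\phi n/2$. For a piece $X$ from Lemma 4, put $\lambda_X=l|X|/n$. Each $\lambda_X$ is at most $\Lambda=56/\epsilon^2$, and their sum is at least $l\phi/6$. Since $y\ge2\Lambda$, we can discard pieces until $y/2\le\sum_X\lambda_X\le y$. Except with probability $e^{-y/3}$, at most $2y$ of the remaining pieces meet $Z$. Any union of those then has cut size at most $4y\tau=c$.

Because $\mu$ is large, each piece has $|X|\le n/16$. For an integer $0\le r\le\min\{|X|,l/2\}$, therefore,

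$$\Pr\{|Z\cap X|=r\}\ge\binom{|X|}{r}\Big(\frac l{2n}\Big)^r\Big(1-\frac{16l}{15n}\Big)^{|X|}\ge\Big(\frac{\lambda_X}{2r}\Big)^re^{-4\lambda_X}. \tag{4}$$

Here $(\lambda_X/2r)^r$ is read as 1 when $r=0$, and I used $1-t\ge e^{-3t}$ on $[0,14/15]$. There are two cases.

*Case $Z=T$.* Let $f$ be 2 on the pieces and 1 elsewhere. Let $h$ be 2 on the pieces that meet $T$, and 1 elsewhere. Put $\xi_X=\lambda_XI[X\cap T=\emptyset]$. Then $\hat R(h)=0$ and $R(h)\ge\sum_X\xi_X/l$.

*Case $Z=V\setminus T$.* Let $f\equiv1$. Call a piece *crowded* if $|Z\cap X|\ge r_X$, where $r_X=\lceil8\lambda_X\rceil\le|X|$. Let $h$ be 2 on the crowded pieces and 1 elsewhere, and put $\xi_X=\frac12I[X\text{ is crowded}]$. Then $R(h)\ge8|M_h|/n\ge4\hat R(h)$, so $R(h)-(1+\epsilon)\hat R(h)\ge R(h)/2\ge\sum_X\xi_X/l$.

In both cases, (4) gives $\mathbb E\xi_X\ge\kappa\lambda_X$ for some $\kappa>0$ depending only on $\epsilon$. In the second case this holds because either $r_X=1$ or $r_X\le16\lambda_X\le16\Lambda$. The $\xi_X$ lie in $[0,\Lambda]$ and are monotone in the same direction. Hence $\sum_X\xi_X\ge\kappa y/4$, except with probability $e^{-\kappa y/(16\Lambda)}$.

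By our assumption on $\mu\phi$, the two exceptional probabilities sum to at most $\delta$. The target $f$ does not depend on $T$, so validity applies to it. With probability at least $1-2\delta$, we conclude that

$$\beta_T(c)\ge\kappa y/(4l)\ge\kappa\epsilon^2\phi/896.$$

Combining this with $\beta_T\ge\mathcal D$ proves the theorem. □

Lemma 1 also gives an explicit bound, in which the empirical error has coefficient exactly one. Call two vertices $\tau$-*linked* if every set separating them has cut size at least $\tau$. This is an equivalence relation. With the sum ranging over its classes, define

$$d(h)=\inf_{\tau>0}\Big\{\frac{c(h)}\tau+\sum_Q\min\Big\{1,\frac{\mu|Q|}n\Big\}\Big\}\ \ge\ 1.$$

**Theorem 3.** *(Explicit) For any $G$, $f$ and $\delta\in(0,1)$, with probability at least $1-\delta$, every $h\in\mathcal H$ and every $\nu\in(0,1]$ with $\nu\ge\hat R(h)$ satisfy*

$$R(h)\le\hat R(h)+C\big(\sqrt{\nu\zeta}+\zeta\big),\qquad\text{where }\ \zeta=\frac{d(h)\ln(2/\nu)+\ln(1/\delta)}{\mu}.$$

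The probabilistic part of the proof is known.

**Lemma 5.** *Consider a family of subsets of $V$ with VC dimension at most $D$, where $D\ge1$, each of size at most $\nu n$, where $0<\nu\le1$. Let $Z$ be a uniformly random set of $l$ vertices. With probability at least $1-e^{-x}$, every member $X$ has*
$$\Big|\frac{|X\cap Z|}{l}-\frac{|X|}n\Big|\le C(\sqrt{\nu t}+t),\qquad t=\frac{D\ln(2/\nu)+x}{l}.$$

Indeed, let $A$ be the expected largest deviation under sampling with replacement. Proposition 2.1 of Giné and Guillou (2001), with the covering bound of Haussler (1995), bounds $A$ by the right side at $x=0$. Theorem 2 of Tolstikhin et al. (2014) bounds the largest deviation without replacement by $A+\sqrt{2(\nu+2A)x/l}+x/(3l)$, with probability at least $1-e^{-x}$.

*Proof of Theorem 3.* For $j\ge1$, consider the labelings with $d(h)<2^j$, if there are any. Choose a single $\tau$ that witnesses this for all of them. Let $K$ be the union of the classes with at least $n/\mu$ vertices, so that $|V\setminus K|\le2^jn/\mu$. I claim that the sets $M_h\cap K$ have VC dimension at most $9J$, where $J=8\cdot2^j$.

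Assume $K\ne\emptyset$. Join one representative of each class in $K$ along a path of new edges of weight $\tau$. In the new graph, $K$ is $(\tau,|K|-1)$-solid. Lemma 1 then gives a random ordering of $K$ in which each of our labelings changes label at most $J/2$ times in expectation.

Suppose $D$ vertices are shattered, and choose one labeling for each of the $2^D$ patterns. By Markov's inequality, there is an ordering in which at least half of these labelings have at most $J$ constant runs. A run containing $r$ of the $D$ vertices has at most $r+1$ possible mistake patterns. So $2^{D-1}$ is at most the coefficient of $t^D$ in

$$\Big(\sum_{r\ge0}(r+1)t^r\Big)^J=(1-t)^{-2J}.$$

Taking $t=3/4$ gives $2^{D-1}\le16^J(4/3)^D$, and hence $D\le9J$.

For each $i\ge0$, let $x=\ln(1/\delta)+i+j+3$. Apply Lemma 5 to those sets $M_h\cap K$ of size at most $2^{-i}n$, for both $Z=T$ and $Z=V\setminus T$. The Chernoff bound also gives $R(V\setminus K)\le C(2^j+x)/\mu$, except with probability $e^{-x}$. Summed over $i$ and $j$, the failure probability is below $\delta$.

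Given $h$ and $\nu$, take the least $j$ with $d(h)<2^j$, so that $2^j\le2d(h)$. Let $X=M_h\cap K$ and $\gamma=\max\{0,R(X)-\hat R(X)\}$. Then $|X|/n\le\nu+\gamma$. Take the largest $i$ with $2^{-i}\ge\max\{\nu,|X|/n\}$. Since $\nu\le2^{-i}\le2(\nu+\gamma)$, we obtain

$$\gamma\le C\big(\sqrt{(\nu+\gamma)\zeta}+\zeta\big),$$

and thus $\gamma\le C(\sqrt{\nu\zeta}+\zeta)$. Finally, $R(h)\le\hat R(h)+\gamma+R(V\setminus K)$, and the last term is at most $C\zeta$. □

**Corollary 1.** *With probability at least $1-\delta$, for every $h\in\mathcal H$ and every $2\le j\le n$ with $c_j(G)>0$,*

$$R(h)\le\hat R(h)+C\sqrt{\frac{(j-1)\big(1+c(h)/c_j(G)\big)+\ln(1/\delta)}{\mu}}.$$

*Proof.* Let $\tau=c_j(G)/(j-1)$. If there were $j$ or more classes of $\tau$-linked vertices, then at most $j-1$ cuts, each of size below $\tau$, would split $G$ into at least $j$ parts. This contradicts the definition of $c_j(G)$. So $d(h)\le c(h)/\tau+j-1$, and we take $\nu=1$. □

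At $j=k$, this is Hanneke's explicit bound, up to a constant, with both its logarithmic factor and its $\ln(|E|+1)$ term removed. For $j=k=2$, it recovers what the VC arguments cited in the introduction give.

The gain from Theorem 1 can be much larger. Let $k=2$, and take $N$ unweighted cliques of $t\ge N$ vertices each, with consecutive cliques joined by one edge. Fix $\delta$, let $\epsilon=1$ and $n_\ell=\lceil36N\ln N\rceil$, and let $N$ be large. At least $2^N/N$ labelings have cut size exactly $\lfloor N/2\rfloor$, and the labelings of at most that cut size shatter at least $N/2$ vertices. At this cut size, a VC bound, or a PAC-MDL bound whose prior depends only on cut size, is therefore $\Omega(N/n_\ell)=\Omega(1/\ln n_\ell)$.

On the other hand, $V$ is $(t-1,s)$-solid, so $\mathcal F(CN)=O(1/n_\ell)$. With probability at least $1-1/N$, every clique $Q$ has $\hat R(Q)\ge2/(3N)$, and hence $R(Q)\le2\hat R(Q)$. A set of cut size $O(N)$ differs from a union of cliques in $O(1)$ vertices, so in that event $\mathcal D(CN)=O(1/n_\ell)$. Theorem 1 then gives

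$$R(h)=O\big(\hat R(h)+1/n_\ell\big)\qquad\text{whenever }c(h)\le N.$$

## 5. Discussion and Open Problems

The term $\mathcal F$ can be computed in polynomial time for rational weights. Start with $K=V$, and repeatedly delete from $K$ a set $X$ of least cut size subject to $1\le|X\cap K|\le s$. As Appendix D shows, this process passes through the core for every $\tau$. Each step minimizes the symmetric submodular function $A\mapsto\min\{c(X):X\cap K=A\}$ over the nonempty members of a hereditary family, which takes polynomial time (Goemans & Soto, 2013).

I do not know how to compute $\mathcal D$ efficiently. Its least concave majorant, however, is the value of the linear program in which the indicator of $S$ is relaxed to a vector in $[0,1]^V$, as one sees by decomposing the vector into level sets. Theorem 1 holds with this majorant in place of $\mathcal D$. So does Theorem 2 for concave penalties, since $\beta_T\ge\mathcal D$ holds at all cut sizes simultaneously. Thus a polynomial-time bound is optimal, in the same sense, among all concave penalties.

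The constants are large, so for small samples the hypergeometric bound of Hanneke (2006) may be numerically better. Also, the proof gives a constant $C_\epsilon$ that is exponential in $\epsilon^{-2}$. A characterization that stays tight as $\epsilon\to0$ remains open. Finally, Theorem 2 concerns bounds that see a labeling only through its training error and cut size. Bounds that also use class proportions, as in the bias of Joachims (2003), could be smaller.

## A. Proof of Lemma 1

*Proof.* Assume $K\ne\emptyset$. Taking $X=V$ in Definition 3 shows that $|K|>s$. By the minimax theorem, it suffices to fix a distribution on labelings and find one arrangement with $\mathbb E_h\sigma_\Pi(h)\le4\mathbb E_hc(h)/\tau$. Measure distance by the pseudometric $\pi(u,v)=\Pr\{h(u)\ne h(v)\}$.

For $t\ge0$, join the pairs of vertices of $K$ at distance at most $t$, and call the resulting components *clusters*. Let $N(t)$ count the clusters with at most $s$ vertices. For a cluster $Q$, put $Q^+=\{v\in V:\pi(v,Q)\le t/2\}$. These sets are disjoint and $Q^+\cap K=Q$. Solidity therefore gives $\tau N(t)\le\sum_Qc(Q^+)$.

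Write $\pi_v=\pi(v,K)$. If $u\in Q^+$ and $v\notin Q^+$, then

$$2\pi_u\le t<\pi_u+\pi(u,v)+\pi_v.$$

Indeed, if the second inequality failed, the points of $K$ nearest to $u$ and $v$ would both lie in $Q$. We would also have $2\pi_v\le t$, putting $v$ in $Q^+$. This interval of values of $t$, and the one with $u$ and $v$ exchanged, have total length $2\pi(u,v)$. Hence

$$\tau\int_0^\infty N(t)\,dt\le2\sum_{\{u,v\}\in E}w(u,v)\pi(u,v)=2\,\mathbb E_hc(h).$$

Run Kruskal's algorithm on the complete graph on $K$ with lengths $\pi$. Call a component *small* if it has at most $s$ vertices, and mark a selected edge if at least one of the two components it merges is small. By induction, every small component is spanned by marked edges, and every other component is a union of marked trees with more than $s$ vertices each. So at the end, all marked trees have more than $s$ vertices.

Each marked edge reduces the number of small components, and no merge increases it. Thus at most $N(t)$ marked edges are longer than $t$, and the marked forest has length at most $\int_0^\infty N(t)\,dt$.

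List each tree in depth-first order. The distances between consecutive vertices sum to at most twice the length of the tree. Cutting each list into blocks of between $s+1$ and $2s+1$ vertices gives the required arrangement. □

## B. Proof of Lemma 2

*Proof.* I treat each label separately, as in the isolating cuts of Dahlhaus et al. (1994). Duality then gives a measure on which every labeling of small cut errs often, in the spirit of Impagliazzo (1995).

For each label $a$, let $X_a$ attain

$$\Psi_a=\min_{X\subseteq V}\{c(X)/\tau+p|(X\triangle V_a)\cap K|\},$$

and put $\Psi=\sum_a\Psi_a$. Let $g(v)$ be the least $a$ with $v\in X_a$, or 1 if there is none. Each mistake of $g$ lies in some $X_a\triangle V_a$, and each edge cut by $g$ leaves some $X_a$. So $\Psi\ge\Phi$, and it suffices to prove the lemma with $\Psi$ in place of $\Phi$.

Give the edges capacities $w/\tau$. Add arcs of capacity $p$ from a source to each vertex of $K\cap V_a$, and from each vertex of $K\setminus V_a$ to a sink. The minimum cut of this network is $\Psi_a$. In a maximum flow, let $y_a(v)\le p$ be the flow on the new arc at $v$, with $y_a=0$ outside $K$. Regarding $y_a$ as a measure, we have $y_a(K)=2\Psi_a$. The flow stays feasible when the capacities of the new arcs are lowered to $y_a$, so

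$$c(X)/\tau+y_a(X\triangle V_a)\ge\Psi_a\qquad\text{for all }X\subseteq V.$$

Put $z(v)=\max_ay_a(v)$, so that $z(v)\le p$ and $z(K)\le2\Psi$. Take $X=h^{-1}(a)$ and sum over $a$. Each cut edge and each mistake is counted twice, whence

$$c(h)/\tau+z(M_h)\ge\Psi/2\qquad\text{for all }h\in\mathcal H. \tag{5}$$

Draw $\Pi$ from Lemma 1 with $s=\lfloor3/p\rfloor$, independently of $T$. Each block $B$ has $|B|\ge4$ and $3<p|B|\le7$. Define

$$Y_B=\begin{cases}z(B)&\text{if }T\cap B=\emptyset,\\ z(B\setminus V_a)&\text{if }\emptyset\ne T\cap B\subseteq V_a,\\ -100&\text{if }f\text{ is not constant on }T\cap B.\end{cases}$$

This is a nonincreasing function of $T\cap B$. Let $\gamma$ be the probability that two independent uniform vertices of $B$ have different target labels. We estimate the three cases in turn.

The first case has probability at most $e^{-p|B|}\le e^{-3}$.

Given $T\cap B\ne\emptyset$, a uniform element $v$ of $T\cap B$ is uniform on $B$. So the second case contributes at most $p\,\mathbb E|B\setminus V_{f(v)}|\le7\gamma$ to $\mathbb EY_B$.

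For the third case, split $B$ into two parts of at least $|B|/3$ vertices each. Each part misses $T$ with probability at most $1/e$, so $\Pr\{|T\cap B|\ge2\}\ge1/4$. Given this event, a random pair from $T\cap B$ is a uniform pair of distinct vertices of $B$. The third case thus has probability at least $\gamma/4$.

Since $e^t\le1+2t$ on $[0,1]$, these estimates give

$$\mathbb Ee^{Y_B/100}\le1+\frac{2e^{-3}z(B)+14\gamma}{100}-\frac{(1-e^{-1})\gamma}4\le e^{z(B)/1000}.$$

Let $Y=\mathbb E_\Pi\sum_BY_B$. By Jensen's inequality and (NA), $\mathbb Ee^{Y/100}\le e^{2\Psi/1000}$. So $Y\le0.3\Psi$, except with probability $e^{-\Psi/1000}$.

Now take any $h$. If $h$ is constant on $B$ and makes no training mistake there, then $z(M_h\cap B)\le Y_B$. On every other block, $z(M_h\cap B)\le7\le Y_B+107$. Summing over the blocks and averaging over $\Pi$ gives

$$z(M_h)\le Y+107\big(n_\ell\hat R(h)+4c(h)/\tau\big).$$

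Together with (5) and $Y\le0.3\Psi$, this yields $0.2\Psi\le429\,(n_\ell\hat R(h)+c(h)/\tau)$, as required. □

## C. Proof of Lemma 3

*Proof.* Write $t_+=\max\{t,0\}$ and $\psi(X)=(\epsilon|\Delta(X)|-1)_+$, so that $|\Delta(X)|\le(1+\psi(X))/\epsilon$. For all real $t$, we have $e^{(t-1)_+}\le e^t-t$. Since $\mathbb E\Delta(X)=0$, (NA) gives, for either sign,

$$\mathbb Ee^{(\pm\epsilon\Delta(X)-1)_+}\le\mathbb Ee^{\pm\epsilon\Delta(X)}\le e^{\epsilon^2q|X|}.$$

Draw $\Pi$ from Lemma 1, independently of $Z$. Suppose $\Pi$ determines a family $\mathcal A$ of disjoint subsets of a fixed set $A$. Apply (NA), Jensen's inequality and Markov's inequality to each sign. Except with probability $2e^{-x}$,

$$\mathbb E_\Pi\sum_{X\in\mathcal A}\psi(X)\le2\epsilon^2q|A|+2x. \tag{6}$$

Put $W=M_g$ and $U=V\setminus K$. With probability at least $1-8e^{-x}$, inequality (6) holds for the family $\{U\}$ with $A=U$, and for the three families $\{W\}$, $\{B\cap W\}_B$ and $\{B\cap W\cap V_a\}_{B,a}$ with $A=W$. Assume this, and fix $h$.

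The sets $M_h$ and $S$ agree outside $W$, so

$$\Delta(M_h)-\Delta(S)=\Delta(W)-\Delta(S\cap W)-\Delta(W\setminus M_h).$$

By (6), $|\Delta(W)|\le2\epsilon q|W|+3x/\epsilon$. Let $X$ be either $S\cap W$ or $W\setminus M_h$. In both cases $X\subseteq S\cap W$. We split $X$ among $U$ and the blocks, using the fact that

$$|\Delta(A')|\le q|A|+|\Delta(A)|\qquad\text{whenever }A'\subseteq A. \tag{7}$$

On a block $B$ where $h$ and $g$ are both constant, $X\cap B$ is empty unless $B\subseteq S$. At most $|S|/s$ blocks are contained in $S$. On such a block, $X\cap B$ equals $B\cap W$ or $B\cap W\cap V_a$, where $a$ is the value of $h$.

There are at most $\sigma_\Pi(h)+\sigma_\Pi(g)$ other blocks. On each, apply (7) with $A=B\cap W$, noting that $|B|\le3s$ and $1/\epsilon\le qs$. Apply (7) also to $X\cap U\subseteq U$. Altogether,

$$\begin{aligned}|\Delta(X)|\le{}& q|U|+\frac{1+\psi(U)}\epsilon+\frac{|S|}{\epsilon s}+4qs\big(\sigma_\Pi(h)+\sigma_\Pi(g)\big)\\&+\frac1\epsilon\sum_B\Big(\psi(B\cap W)+\sum_a\psi(B\cap W\cap V_a)\Big).\end{aligned}$$

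Average over $\Pi$. Lemma 1, inequality (6) and the bound $1/(\epsilon s)\le\epsilon q$ give the result. □

## D. Proof of Lemma 4

*Proof.* Start with $K_0=V$. While there is a set $X_i$ with $c(X_i)<\tau$ and $1\le|X_i\cap K_{i-1}|\le s$, put $K_i=K_{i-1}\setminus X_i$. No $X_i$ meets the core, since the first one to do so would contradict its solidity. The final set is solid, so it is the core. The fringe is thus partitioned into *layers* $X_i\cap K_{i-1}$ of size at most $s$. The set $X_i$ separates its layer from all later layers and from the core.

Contract the core to one vertex $o$, or add an isolated vertex $o$ if the core is empty. In this graph, two distinct $\tau$-linked vertices must lie in the same layer. By Gomory and Hu (1961), there is a tree on the vertices of this graph in which removing any edge $uv$ leaves the two sides of a minimum $u$-$v$ cut. Contract the tree edges whose cuts have size at least $\tau$, and root the result at $o$.

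Every non-root node $\alpha$ consists of at most $s$ vertices. The set $A_\alpha$ of all vertices in its subtree lies in the fringe and has $c(A_\alpha)<\tau$. Call a non-root node *heavy* if $|A_\alpha|>s$, and *light* otherwise.

Begin with the maximal sets $A_\alpha$ of light nodes as the pieces. They cover all of the fringe except the vertices of the heavy nodes themselves.

For a heavy node $\alpha$ with at most one heavy child, let $P_\alpha$ be $A_\alpha$ with the subtree of that child, if any, removed. These sets are disjoint, and $c(P_\alpha)<2\tau$. If $|P_\alpha|\le2s$, replace the pieces inside $P_\alpha$ by $P_\alpha$ itself. Otherwise, the existing pieces cover all but at most $s$ of its vertices. Either way, at least half of $P_\alpha$ is covered. Moreover, if $\alpha$ has no heavy child, more than $s$ vertices of $P_\alpha$ are covered.

The remaining uncovered vertices belong to heavy nodes with two or more heavy children. There are no more of these nodes than there are heavy nodes with no heavy child, so their total size is at most the number of covered vertices. The uncovered vertices therefore number at most twice the covered ones. □
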